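# Candidate Control in Greedy Participatory Budgeting Rules with Few Distinct Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control by deleting projects under the participatory budgeting rules GreedyAV and GreedyCost: can at most $r$ deletions among $m$ projects make a given project win, or lose? Schierreich and Sornat solved these problems in time $r^{O(c^2)}\cdot\mathrm{poly}$, where $c$ is the number of distinct costs, and asked whether they are fixed-parameter tractable in $c$ alone.

We prove that the problems are W[1]-hard in $c$, and we solve them in time $(2r+1)^c\cdot\mathrm{poly}$. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent cannot be lowered to $O(c^{1-\delta})$. Approximation separates the two rules. If every project considered before the distinguished one has a supporter, GreedyCost admits a $(1+\varepsilon)$-approximation in time $(2c/\varepsilon)^{O(c)}\cdot\mathrm{poly}$. For GreedyAV, even an $m^{1-\varepsilon}$-approximation in fixed-parameter time would imply FPT = W[1].

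## 1 Introduction

Election control asks how far an outcome can be steered by changing the structure of an election. The goal may be *constructive*, making a chosen candidate win [1], or *destructive*, making it lose [6]. In participatory budgeting (PB), the candidates are projects with costs, and the winners must fit within a budget. Two standard rules scan the projects and fund each one that is still affordable. GreedyAV scans by number of approvals, and GreedyCost by approvals per unit of cost [12].

Faliszewski et al. [3] proposed measuring the strength of a losing project by the number of rivals that must be deleted for it to win. They showed that this number is NP-hard to compute. Schierreich and Sornat [10] then gave algorithms for elections with few distinct costs. Their first open question was whether the number of costs alone yields fixed-parameter tractability. They also asked what can be gained by combining parameterization with approximation.

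### 1.1 Our Contribution

We answer both questions for project deletion and speed up the fixed-parameter algorithms of [10, Theorems 3 and 4]. In the table, $n$ is the number of voters and $q=m-r$. Polynomial factors are omitted. All rows cover both goals, and both rules unless one is named. An instance is *supported* if every project considered before the distinguished one has an approval.

| Setting | Schierreich and Sornat [10] | This paper |
|---|---|---|
| $c$ | XP; FPT left open | W[1]-hard (Theorem 1) |
| $n+c$, projects of equal score and cost consecutive | $2^{O(nc\log nc)}$ | $(2cn)^{O(c)}$ (Theorem 2) |
| $n+c$, tie-breaking order in the input | not covered | W[1]-hard even for $n=1$ (Corollary 1) |
| $r+c$ | $r^{O(c^2)}$ | $(2r+1)^c$ (Theorem 3) |
| $q+c$ | FPT | $(q+1)^c+c^{O(c)}$ (Theorem 3) |
| Approximation, GreedyCost | ratio $m^{1-\varepsilon}$ is NP-hard | ratio $1+\varepsilon$ in time $(2c/\varepsilon)^{O(c)}$ if supported (Theorem 5) |
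| Approximation, GreedyAV | ratio $m^{1-\varepsilon}$ is NP-hard | ratio $m^{1-\varepsilon}$ is W[1]-hard in $c$ (Theorem 6) |

Under the Satisfiability Hypothesis, the exponents of $n$, $r$ and $q$ cannot be lowered to $O(c^{1-\delta})$ for any $\delta>0$. We also show that destructive control under GreedyCost is polynomial-time solvable, for any number of costs, whenever someone approves the distinguished project (Theorem 4).

### 1.2 Related Work

The closest works are [3] and [10], and we borrow from both. Guard-projects that force an exact remaining budget come from [3], which also gives polynomial-time algorithms for unary costs. From [10] we take the idea of guessing where the rule runs out of money and then solving an integer program, and the use of many identical projects to create a gap. The hardness reductions of both papers use unboundedly many costs.

Parameterization by the number of distinct numbers was studied systematically by Fellows et al. [4]. Our lower bounds are similar in spirit to that of Heeger and Hermelin [5] for scheduling with few processing times. The trimming step in Theorem 4 comes from the Subset Sum approximation scheme of Kellerer et al. [8]. In our setting it turns out to lose nothing.

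## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. The input size is $|\mathcal I|$, and $O^*$ hides factors polynomial in it.

**Participatory Budgeting.** An election has $m$ projects with positive integer costs, a budget $B$, and $n\ge1$ explicitly listed approval ballots. Costs and budget are in binary. The *score* of a project is its number of approvals. GreedyAV orders the projects by non-increasing score, and GreedyCost by non-increasing score-to-cost ratio. Ties follow a given order. Both rules fund a project exactly when its cost is at most the money left. Deletions do not change the relative order of the other projects.

**Control Problems.** Given a rule $f$, a project $p$ and a bound $r\le m$, the problem $f$-CCDC asks whether deleting at most $r$ other projects can make $p$ funded. The problem $f$-DCDC asks whether it can make $p$ unfunded. A *solution* is a deletion set of any size that achieves the goal. The problems $f$-Opt-CCDC and $f$-Opt-DCDC ask for a smallest solution, whose size is OPT. If there is no solution, the value is $m$, following the convention of [10].

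Projects after $p$ are irrelevant, so we assume that the order is $p_1,\dots,p_m=p$. The *balance* $b(t)$ is the money left on reaching position $t$. Each $p_t$ with $t<m$ is deleted, funded, or *rejected* as unaffordable. The goal is achieved exactly when $b(m)\in G$, where $G=[\mathrm{cost}(p),B]$ in the constructive case and $G=[0,\mathrm{cost}(p)-1]$ in the destructive case.

The instance is *supported* if $p_1,\dots,p_{m-1}$ have positive scores. Under GreedyCost, comparing score-to-cost ratios gives

$$\mathrm{cost}(p_s)\le n\cdot\mathrm{cost}(p_t)\qquad\text{whenever } s<t \text{ and } p_t \text{ has positive score.}\tag{1}$$

In our algorithms, $w_1>\dots>w_c$ are the distinct costs of $p_1,\dots,p_{m-1}$; ignoring the other projects can only decrease $c$. The *class* $C_j$ consists of those projects of cost $w_j$. We let $N_j(t)$ count its members strictly before position $t$.

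**Parameterized Complexity.** See [2] for the standard notions. We use two known results.

- An integer linear program with $v$ variables and encoding length $L$ can be solved in time $v^{O(v)}L^{O(1)}$ [7, 9].
- Grid Tiling is W[1]-hard in $\kappa$ [2, Chapter 14]. Here each cell of a $\kappa\times\kappa$ grid has a subset of $[N]^2$. One must pick a pair from each cell so that vertical neighbors agree in the first coordinate and horizontal neighbors in the second.

Our quantitative lower bounds assume the *Satisfiability Hypothesis* (SH) [11]: for no $\delta>0$ can 3-SAT with $N$ clauses be decided in time $2^{O(N^{1-\delta})}$. Like [14], we use it in place of the stronger Exponential Time Hypothesis, whose refutation has recently been reported.

## 3 Parameterized Complexity

We first show that it suffices to fund a prefix of each class. For an integer vector $x$ with $0\le x_j\le|C_j|$, let $F(x)$ contain the first $x_j$ members of each $C_j$. Define

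$$b_x(t)=B-\sum_j w_j\min\{x_j,N_j(t)\},\qquad X(x)=\{p_t\notin F(x): t<m,\ \mathrm{cost}(p_t)\le b_x(t)\}.$$

Call $x$ *good* if $b_x(m)\in G$.

**Lemma 1.** *If $x$ is good, then $X(x)$ is a solution, and after its deletion the rule funds exactly $F(x)$ before $p$. Conversely, for every solution $X$ there is a good $x$ with $|X(x)|\le|X|$.*

*Proof.* Delete $X(x)$. We check by induction that the balance is $b_x$. A project $p_t\in F(x)$ is affordable because $b_x(t+1)\ge b_x(m)\ge0$. Every other project before $p$ is deleted or unaffordable by definition.

Conversely, let $b$ be the balance after deleting $X$, and let $x_j$ count the funded members of $C_j$. Then $b_x(t)\le b(t)$ for all $t$, with equality at $t=m$. So $x$ is good, and

$$|X(x)|+\sum_jx_j=|\{t<m:\mathrm{cost}(p_t)\le b_x(t)\}|\le|\{t<m:\mathrm{cost}(p_t)\le b(t)\}|\le|X|+\sum_jx_j.\quad\square$$

The *run of $x$* is the execution after deleting $X(x)$. In it, a project is rejected exactly when it is unaffordable. Each class thus consists of funded, then deleted, then rejected projects. A good $x$ is *optimal* if $|X(x)|=\mathrm{OPT}$.

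**Example 1.** Let $B=9$, let $p_1,\dots,p_4$ cost $4,6,4,3$, and let $p$ cost $2$. Deleting $p_1,p_2$ funds $p_3,p_4$ and $p$. Lemma 1 funds $p_1$ in place of $p_3$. Then $p_2$ is rejected, and only $p_3$ has to be deleted.

Our lower bounds start from an auxiliary problem, List Equation. Its input consists of $M\ge2$ in unary, sets $S_1,\dots,S_k\subseteq[M]$, and integers $0\le\ell_1,\dots,\ell_k,T\le M^k$. It asks for $z_i\in S_i$ with $\sum_i\ell_iz_i=T$.

**Lemma 2.** *List Equation is W[1]-hard in $k$. Under SH, it has no algorithm with running time $2^{k^{O(1)}}M^{O(k^{1-\delta})}$ for any $\delta\in(0,1)$.*

*Proof.* Consider the following problem on $h\ge2$ tables. Every pair $\{i,j\}\subseteq[h]$ has an alphabet $\{0,\dots,s_{ij}-1\}$. Table $i$ is a set of rows, each assigning a symbol to every pair containing $i$. We must choose one row per table so that rows $i$ and $j$ agree on $\{i,j\}$. Put $\sigma=\max_i\prod_{j\ne i}s_{ij}$.

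We encode this problem by Chinese remaindering. Assign the first $\binom h2$ primes to the pairs. Let $q_{ij}$ be the least power of the prime of $\{i,j\}$ that is at least $\max\{2,s_{ij}\}$. Set

$$M_i=\prod_{j\ne i}q_{ij},\qquad M=\sum_iM_i\le h^{O(h)}\sigma,\qquad Q=\prod_{i<j}q_{ij}\le M^h.$$

Represent a row of table $i$ by the unique $z\in[M_i]$ whose residues modulo the $q_{ij}$ are its symbols. These numbers form $S_i$.

Choose $0\le\ell_i<Q$ congruent to $1$ modulo $q_{ij}$ for $j>i$, to $-1$ modulo $q_{ij}$ for $j<i$, and to $0$ modulo the other moduli. For $i<j$, the sum $\sum_{t\le h}\ell_tz_t$ is congruent to $z_i-z_j$ modulo $q_{ij}$. Hence the chosen rows agree exactly when $Q$ divides this sum.

The sum lies in $[0,QM)$, so one more variable expresses divisibility: take $k=h+1$, $S_k=[M]$, $\ell_k=Q$ and $T=QM$. The construction takes time $M^{O(1)}$.

Grid Tiling is a table problem with $h=\kappa^2$ and $\sigma\le N^4$, using one-symbol alphabets for non-adjacent cells. This proves W[1]-hardness.

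For the second claim, take a 3-SAT formula with $N$ clauses. At the cost of a constant factor in $N$, every variable occurs in at most three clauses, each with at most three literals [13]. Split the clauses into $h$ groups of size at most $\lceil N/h\rceil$. The symbols of $\{i,j\}$ are the assignments to the variables shared by groups $i$ and $j$. The rows of table $i$ are induced by the satisfying assignments of group $i$. The rows can be chosen to agree exactly when the formula is satisfiable, and $\sigma\le2^{6\lceil N/h\rceil}$.

Suppose that List Equation is solvable in time $2^{O(k^a)}M^{O(k^{1-\delta})}$ with $a\ge1$. Take $\gamma=1/(3a)$ and $h=\lceil N^\gamma\rceil$. Then $M$ and the construction time are $2^{O(N^{1-\gamma})}$. Satisfiability is decided in time $2^{O(N^{1/3}+N^{1-\gamma\delta})}$, contradicting SH. $\square$

We now settle the parameter $c$. The reduction encodes the values $z_i$ in the numbers of funded projects. A value outside $S_i$ requires an extra deletion.

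**Theorem 1.** *For $f\in\{\text{GreedyAV},\text{GreedyCost}\}$, both $f$-CCDC and $f$-DCDC are W[1]-hard in $c$. Under SH, neither is solvable in time $2^{c^{O(1)}}|\mathcal I|^{O(c^{1-\delta})}$ for any $\delta\in(0,1)$. This holds even for supported instances without ties.*

*Proof.* Take an instance of List Equation, and double all $\ell_i$ and $T$ so that they are even. Define

$$E=T+2^{k+1}M\sum_i\ell_i,\qquad a_k=2E+2,\qquad a_{i-1}=2a_i+\ell_i\quad(i\in[k]),$$

$$A_i=M\sum_{j=i}^ka_j,\qquad \Pi=4A_0,\qquad B=\Pi+A_0-T,\qquad r=2M(k+1)-k.$$

All these numbers except possibly $r$ are even, and $\Pi<B<2\Pi$.

*The order.* There are stages $0,\dots,k$. Stage $i$ contains $3M$ *selection-projects* of cost $a_i$. For $i\ge1$, it also contains *guards* of cost $\Pi+A_i+E+1$. For each $z\in[M]$, exactly $z-1+\mathbf 1[z\notin S_i]$ guards of the stage precede its $2z$-th selection-project. This is possible because that number is non-decreasing in $z$. Another $r+1$ guards directly follow the $2M$-th selection-project.

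In the constructive case, the order ends with $r+1$ guards of cost $\Pi+1$ and then $p$, of cost $\Pi$. In the destructive case, it ends with a *closing project* of cost $\Pi$ and then $p$, of cost $1$.

Every solution of size at most $r$ satisfies the following condition:

$$\text{no guard is funded, and the balance after stage }k\text{ is }\Pi.\tag{2}$$

In the constructive case, a funded guard would leave less than $\Pi$. One of the last $r+1$ guards survives and is therefore rejected. So the balance is at most $\Pi$, and funding $p$ forces equality.

In the destructive case, the whole budget must be spent before $p$. The selection-projects cost only $3A_0<B$ in total. Since $B<2\Pi$, exactly one other project is funded. Guards have odd costs, so by parity it is the closing project.

Conversely, suppose that no guard in the stages is funded and the stages leave $\Pi$. Then the goal is achieved without further deletions.

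*The balance.* Suppose that $x_i$ selection-projects are funded in stage $i$. Define

$$z_0=0,\qquad z_{i+1}=M+2z_i-x_i,\qquad e_i=\sum_{j=1}^i\ell_jz_j-T.$$

Since $|M-x_i|\le2M$, we have $|z_i|\le2M(2^i-1)$. Hence $|e_i|\le E$ for $i\le k$.

As long as no guard is funded, stage $i$ starts with balance $\Pi+A_i+2a_iz_i+e_i$. This holds for $i=0$. Subtracting $a_ix_i$ leaves $\Pi+A_{i+1}+a_iz_{i+1}+e_i$, and $a_i=2a_{i+1}+\ell_{i+1}$ completes the induction. In particular, stage $k$ ends with balance

$$\Pi+a_kz_{k+1}+e_k.\tag{3}$$

Suppose that a guard of stage $i$ is reached after $y$ funded selection-projects of that stage. The balance minus its cost is $(2z_i-y)a_i+e_i-E-1$. As $a_i\ge2E+2$,

$$\text{the guard is affordable if and only if }y<2z_i.\tag{4}$$

Finally, no selection-project is rejected while no guard is funded. If $z_{k+1}=0$, the number of deleted selection-projects is therefore

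$$\sum_{i=0}^k(3M-x_i)=2M(k+1)-\sum_{i=1}^kz_i.\tag{5}$$

*Correctness.* Let $z_1,\dots,z_k$ solve the List Equation instance, and put $z_0=z_{k+1}=0$. In stage $i$, keep only the first $x_i=M+2z_i-z_{i+1}$ selection-projects; note that $2z_i\le x_i\le3M$. For $i\ge1$, also delete the $z_i-1$ guards before the $2z_i$-th selection-project. By (4), the other guards in the stages are rejected. By (3), the stages leave $\Pi$. By (5), exactly $r$ projects are deleted.

Conversely, take a solution $X$ with $|X|\le r$. Since $|e_k|<a_k$, (2) and (3) give $z_{k+1}=0$ and $e_k=0$. We claim that $X$ contains at least $z_i-1+\mathbf 1[z_i\notin S_i]$ guards of each stage $i\in[k]$.

- If $z_i>M$, then by (4) the last $r+1$ guards of the stage must all be deleted, which is impossible.
- If $z_i\in[M]$, then by (4) all guards before the $2z_i$-th selection-project must be deleted.
- If $z_i\le0$, the claimed bound is not positive.

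Adding (5) gives $|X|\ge r+|\{i\in[k]:z_i\notin S_i\}|$. Hence $z_i\in S_i$ for all $i\in[k]$, and $e_k=0$ is the required equation.

*The voters.* There are $m=O(k^2M)$ projects and at most $2k+3$ costs. For GreedyAV, give $p_t$ score $m-t+1$.

For GreedyCost, note that $a_i\le2^{k-i+1}a_k$. So all costs lie between $a_k$ and $6A_0\le24\cdot2^kMa_k$, except that of $p$ in the destructive case. Give that exceptional project score $0$. Give every other $p_t$ score $\lceil(m-t+1)\,\mathrm{cost}(p_t)/a_k\rceil$. Its score-to-cost ratio, multiplied by $a_k$, lies in $[m-t+1,m-t+2)$.

In both cases, let voter $v$ approve the projects of score at least $v$. This realizes the order without ties. The reduction takes time $2^{O(k)}M^{O(1)}$, so Lemma 2 gives both claims. $\square$

We turn to algorithms. The first uses an integer program with only $2c$ variables. A *block* is a maximal interval of consecutive projects from one class. A *marking* $\mu$ marks at most one project in each class. Let $u_j$ be the number of members of $C_j$ before the block of its marked project. If $C_j$ is unmarked, let $u_j=|C_j|$.

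A marking *fits* a good vector $x$ if all marked projects are rejected in the run of $x$. Its *error* in class $j$ is the number of rejected projects among the first $u_j$ members of $C_j$.

**Lemma 3.** *Given a marking $\mu$, in time $O^*(c^{O(c)})$ we can output a solution or report failure, with the following guarantee. If $\mu$ fits a good vector $x$ with total error $e$, the output is a solution of size at most $|X(x)|+e$.*

*Proof.* For each marked class $j$, let $\tau_j$ be the position just after the marked block. Minimize $\sum_jd_j$ over integers $x_j,d_j$ subject to

$$0\le x_j\le|C_j|,\qquad d_j\ge0,\qquad d_j\ge u_j-x_j,\qquad B-\sum_iw_ix_i\in G,$$

and, for every marked class $j$,

$$\sum_iw_i\min\{x_i,N_i(\tau_j)\}\ge B-w_j+1.\tag{6}$$

Constraint (6) says that $b_x(\tau_j)<w_j$. It is the conjunction of the $2^c$ linear inequalities obtained by choosing one argument of each minimum. The program can thus be solved in the stated time. If it is feasible, we output $X(x)$ for an optimum $(x,d)$.

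Let $(x,d)$ be feasible. Then $x$ is good. Consider an unfunded $p_t\in C_j$ outside the first $u_j$ members. If it lies in the marked block, the rest of that block is unfunded too, so $b_x(t)=b_x(\tau_j)$. If it lies later, $b_x(t)\le b_x(\tau_j)$. In both cases it is rejected. Hence $|X(x)\cap C_j|\le d_j$.

Conversely, if $\mu$ fits $x$, then $x$ satisfies (6). Take $d_j=\max\{0,u_j-x_j\}$. This counts the deleted and rejected projects among the first $u_j$ members of $C_j$, so $\sum_jd_j\le|X(x)|+e$. $\square$

**Theorem 2.** *For $f\in\{\text{GreedyAV},\text{GreedyCost}\}$, both $f$-CCDC and $f$-DCDC are solvable in time $O^*((2cn)^{O(c)})$ in each of the following cases:*

1. *projects of equal score and cost are considered consecutively;*
2. *$f$ is GreedyCost and the instance is supported.*

*Proof.* Suppose that a solution exists, and fix an optimal $x$. By Lemma 3, it suffices to list markings, one of which fits $x$ with error zero.

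In case 1, each class has at most $n+1$ blocks. For each class with a rejection, mark the last project of the block containing its first rejection. Leave the other classes unmarked. There are at most $(n+2)^c$ possibilities.

In case 2, mark the first rejected project of each class, if there is one. If nothing is rejected, this is the empty marking. Otherwise, guess the position $\alpha$ of the first rejection overall.

The balance at $\alpha$ is below $\mathrm{cost}(p_\alpha)$. By (1), fewer than $n$ projects between $p_\alpha$ and $p$ are funded. Funded projects form a prefix of their class, so each of these is among the first $n$ members of its class after $\alpha$. This gives at most $cn$ candidates.

The balance changes only when a project is funded. So the first rejected member of $C_j$ is its first member at or after $\alpha$, or its first member after one of the candidates. There are at most $m(cn+2)^c$ markings in total. $\square$

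Our main algorithm needs no assumption on ties or scores. It processes the classes from the most expensive to the cheapest and predicts each $x_j$ to within $r$.

**Theorem 3.** *For $f\in\{\text{GreedyAV},\text{GreedyCost}\}$, both $f$-CCDC and $f$-DCDC are solvable in time $O^*((2r+1)^c)$. They are also solvable in time $O^*((q+1)^c+c^{O(c)})$.*

*Proof.* By Lemma 1, we seek a good $x$ with $|X(x)|\le r$. Suppose that $x_1,\dots,x_{j-1}$ are known. Define the non-increasing function

$$\beta(t)=B-\sum_{i<j}w_i\min\{x_i,N_i(t)\}-\sum_{i\ge j}w_iN_i(t).$$

Let $g_j$ count the projects $p_t\in C_j$ with $\beta(t)\ge w_j$. They form a prefix of $C_j$. We claim that $|x_j-g_j|\le r$.

Since $\beta\le b_x$, the first $g_j$ members of $C_j$ are affordable in the run of $x$. Each is funded or deleted, so $g_j\le x_j+r$.

Now suppose that $x_j>g_j$. Let $p_s$ be member number $g_j+1$ of $C_j$, and let $p_t$ be member number $x_j$. As $p_t$ is funded, no earlier project of cost at most $w_j$ is rejected. Thus $b_x(t)-\beta(t)$ is the total cost of the deleted projects of classes $j,\dots,c$ before $t$. This is at most $rw_j$. Consequently,

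$$w_j-rw_j\le\beta(t)\le\beta(s)-(x_j-g_j-1)w_j<w_j-(x_j-g_j-1)w_j.$$

Hence $x_j-g_j\le r$, proving the claim.

For $j=1,\dots,c$, the algorithm computes $g_j$ and branches on the at most $2r+1$ admissible values of $x_j$. At each leaf it tests whether $x$ is good and $|X(x)|\le r$.

For the second bound, test the at most $(q+1)^c$ vectors with $\sum_jx_j<q$ directly. Any good vector with $\sum_jx_j\ge q$ has $|X(x)|\le m-q\le r$. The existence of such a vector is decided by one integer program with $c$ variables. $\square$

The hard instances for GreedyCost-DCDC in Theorem 1 give $p$ score zero. The next result shows that this is necessary.

**Theorem 4.** *GreedyCost-DCDC is solvable in polynomial time if $p$ has positive score.*

*Proof.* Let $\pi=\mathrm{cost}(p)$. By (1), every reachable balance lies in $[B-mn\pi,B]$. This range meets at most $mn+1$ *windows* $[i\pi,(i+1)\pi)$.

Let $b^-\le b\le b^+$ be balances in one window at the same position. Suppose that a set $Y$ of further deletions leads from $b$ to a final balance below $\pi$. We claim that $Y$ also does so from $b^-$ or from $b^+$.

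If the runs from $b^-$ and $b^+$ fund the same projects, then so does the run from $b$, and $b^-$ succeeds. Otherwise, consider the first project on which they differ. The run from $b^+$ funds it while the run from $b^-$ cannot. The former is left with less than $b^+-b^-<\pi$, so $b^+$ succeeds.

For each position and each number $d\le r$ of deletions so far, we store a set of reachable balances, starting from $\{B\}$ at position $1$ with $d=0$. We extend every stored balance by deleting or keeping the next project. For each $d$, we then retain only the smallest and largest balance in each window.

By the claim, trimming preserves the existence of a state that extends to a solution of size at most $r$. We accept if a balance below $\pi$ is stored at position $m$. The table has $O(m^3n)$ entries. $\square$

## 4 Approximation Algorithms

Theorem 1 treats both rules alike. They differ under approximation, because (1) limits how far costs can fall along the GreedyCost order.

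**Theorem 5.** *For every $\varepsilon\in(0,1]$, on supported instances both GreedyCost-Opt-CCDC and GreedyCost-Opt-DCDC admit a $(1+\varepsilon)$-approximation in time $O^*((2c/\varepsilon)^{O(c)})$.*

*Proof.* First test the empty deletion set. Next apply Lemma 3 to the empty marking. This decides whether a solution exists, and finds an optimal one if some optimal run rejects nothing. We may therefore fix an optimal $x$ whose run has a rejection, and guess $r=\mathrm{OPT}\in[m]$. We list markings, one of which fits $x$ with error at most $\varepsilon r$.

*Anchors.* Let $\alpha_1$ be the position of the first rejection, and write $\omega_h=\mathrm{cost}(p_{\alpha_h})$. Let $\alpha_{h+1}$ be the position of the first rejected project of cost at most $\omega_h/(r+1)$, as long as one exists. This defines *anchors* $\alpha_1<\dots<\alpha_g$ with $g\le c$. By (1), $\omega_1/\omega_g\le n$.

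No project of cost $\omega_{h+1}$ strictly between $\alpha_h$ and $\alpha_{h+1}$ is rejected. Fewer than $\omega_h/\omega_{h+1}$ of them are funded, since $b_x(\alpha_h)<\omega_h$. At most $r\le\omega_h/\omega_{h+1}-1$ are deleted. Hence $p_{\alpha_{h+1}}$ is among the first $\lfloor2\omega_h/\omega_{h+1}\rfloor$ members of its class after $\alpha_h$.

Guess $\alpha_1$ and the set of anchor costs, subject to $\omega_1/\omega_g\le n$. The number of choices for the other anchors is then at most

$$\prod_{h<g}\frac{2\omega_h}{\omega_{h+1}}\le2^c\,\frac{\omega_1}{\omega_g}\le2^cn.$$

So at most $4^cmn$ anchor sequences need to be tried.

*Marks.* Put $\Delta=\lfloor\varepsilon r/c\rfloor+1$ and consider a class $C_j$. If $w_j\le\omega_g/(r+1)$, it has no rejection, and we leave it unmarked.

Otherwise, let $h$ be the least index with $w_j>\omega_h/(r+1)$. By the minimality of $h$ and the definition of $\alpha_h$, no member of $C_j$ before $\alpha_h$ is rejected. Since $b_x(\alpha_h)<(r+1)w_j$, at most $r$ members from $\alpha_h$ onward are funded. At most $r$ are deleted. So the number $y_j$ of non-rejected members from $\alpha_h$ onward is at most $2r$.

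Guess the least multiple $\nu_j$ of $\Delta$ with $\nu_j\ge y_j$. There are at most $2c/\varepsilon+2$ choices. Counting from $\alpha_h$ onward, mark member number $\nu_j+1$ of $C_j$. If there is no such member, leave the class unmarked. Any marked project is rejected, and the error in this class is at most $\nu_j-y_j\le\varepsilon r/c$.

We try at most $m^2n\,4^c(2c/\varepsilon+2)^c$ markings and return the smallest solution found by Lemma 3. The correct guesses give size at most $(1+\varepsilon)r$. $\square$

Under GreedyAV, costs can fall arbitrarily fast. This lets us charge many deletions for a single value outside its list.

**Theorem 6.** *Fix $\varepsilon\in(0,1)$. Unless FPT = W[1], neither GreedyAV-Opt-CCDC nor GreedyAV-Opt-DCDC has an $m^{1-\varepsilon}$-approximation in time $g(c)|\mathcal I|^{O(1)}$ for any computable $g$. This holds even if all scores are positive and distinct.*

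*Proof.* Given an instance of List Equation, put

$$K=(22kM)^{\lceil2/\varepsilon\rceil},\qquad D=K(M+1)+1,\qquad\Lambda=kM^{k+1}+1,$$

$$\lambda_i=\Lambda D^{2(k-i)},\qquad\eta_i=D\lambda_i,\qquad a_i=\eta_i+K\lambda_i+\ell_i,\qquad B=M\sum_ia_i-T.$$

*The common part.* The order starts with $M-1$ selection-projects of cost $a_i$ for each $i\in[k]$. Stages $1,\dots,k$ follow. Stage $i$ has $M$ *heavy* projects of cost $\eta_i$ and $K(M+1)$ *light* projects of cost $\lambda_i$. They are interleaved so that exactly $K(z+\mathbf 1[z\notin S_i])$ light projects precede the $z$-th heavy one.

If $M-z_i$ selection-projects of cost $a_i$ are funded, then $z_i\in[M]$, and stage 1 starts with balance

$$\sum_iz_i(\eta_i+K\lambda_i)+\Big(\sum_i\ell_iz_i-T\Big).\tag{7}$$

The bracket has absolute value below $\Lambda$.

Suppose that $z$ solves the List Equation instance. Delete $z_i-1$ selection-projects of each cost $a_i$. The others are all funded, since (7) is nonnegative. By induction, stage $i$ starts with $\sum_{j\ge i}z_j(\eta_j+K\lambda_j)$. It funds everything up to and including its $z_i$-th heavy project, which costs $z_i(\eta_i+K\lambda_i)$. As $Kz_j<D$ for all $j$, the remainder is below $\lambda_i$, and the rest of the stage is rejected. Thus fewer than $kM$ deletions lead to balance zero.

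Conversely, suppose that fewer than $K$ deletions lead to balance zero. Let stage $i$ fund $h_i$ heavy and $v_i$ light projects. Then (7) equals $\sum_i(h_i\eta_i+v_i\lambda_i)$. Reducing modulo $\Lambda$ gives $\sum_i\ell_iz_i=T$. Dividing by $\Lambda$ and comparing digits in base $D$ gives $h_i=z_i$ and $v_i=Kz_i$.

The last funded heavy project of stage $i$ is therefore the $z_i$-th or a later one. At least $K(z_i+\mathbf 1[z_i\notin S_i])$ light projects of the stage precede it. None of them is rejected, because a costlier project is funded later. Only $Kz_i$ are funded and fewer than $K$ are deleted, so $z_i\in S_i$.

*The destructive case.* Append $p$ with cost $1$. It loses exactly when the common part ends with balance zero.

*The constructive case.* Multiply the costs in the common part by $B+2$ and use the budget $B'=(B+2)B+B$. Under every deletion set, the same projects are funded as before. A balance $b$ becomes $(B+2)b+B$.

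Let $Q=B+1$. We have $B<\Lambda D^{2k}\le D^{3k+2}$, and hence $B'<Q(B+2)\le QD^{3k+3}$. For $j=3k+2,\dots,0$, append $D+K$ projects of cost $QD^j$. Finally, append $p$ with cost $B$.

After fewer than $K$ deletions, each appended group retains at least $D$ projects. By induction, group $j$ is entered with a balance below $QD^{j+1}$ and reduces it modulo $QD^j$. Let $b\in[0,B]$ be the final balance of the unscaled common part. Then $p$ is reached with balance

$$\big((B+2)b+B\big)\bmod Q=(b-1)\bmod Q.$$

This is at least $B$ exactly when $b=0$.

*The gap.* For both goals, yes-instances give $\mathrm{OPT}<kM$ and no-instances give $\mathrm{OPT}\ge K$. There are at most $6k+4$ costs, and

$$m\le2kM+kK(M+1)+(3k+3)(D+K)\le22kMK.$$

Hence $m^{1-\varepsilon}kM<(22kM)^2K^{1-\varepsilon}\le K$, and an $m^{1-\varepsilon}$-approximation distinguishes the two cases. The scores $m-t+1$ realize the order. For fixed $\varepsilon$, the reduction is polynomial, so Lemma 2 applies. $\square$

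The same construction shows that the tie-breaking assumption in [10, Theorem 3] cannot simply be removed.

**Corollary 1.** *If the tie-breaking order is part of the input, then for both rules CCDC and DCDC are W[1]-hard in $c$, even with one voter.*

*Proof.* Use the construction of Theorem 6 with $\varepsilon=1/2$ and $r=kM$, and take its sequence as the tie-breaking order. The voter approves every project for GreedyAV, and none for GreedyCost. $\square$

This realization preserves the gap. So, unless FPT = W[1], Theorem 5 does not extend to all unsupported instances.

## 5 Conclusions

Control by deleting projects is W[1]-hard in the number of distinct costs for both greedy rules. It is solvable in time $O^*((2r+1)^c)$, with a nearly optimal exponent under SH. On supported instances, GreedyCost has a parameterized approximation scheme, whereas GreedyAV has no fixed-parameter $m^{1-\varepsilon}$-approximation unless FPT = W[1].

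We have not treated control by adding projects or weighted deletions. The exchange in Lemma 1 does not apply directly to either, because projects of equal cost are no longer interchangeable. It would be interesting to know whether the two rules separate in those settings as well.
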